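# Offline Learning for Submodular Combinatorial Bandits at Rate 1/n

Claude

*Autonomous unpublished manuscript*

## Abstract

When the best action is NP-hard to find, offline combinatorial bandit algorithms are judged by their α-approximate suboptimality gap. The known upper bound on this gap decays as $1/\sqrt n$ in the number of logged samples, but the accompanying lower bound concerns only α = 1. We show that the rate changes at α = 1 − 1/e. For sums of random monotone submodular rewards under any matroid constraint, we give a randomized polynomial-time algorithm with gap $O(B_1C_1^*\log(m/\delta)/n)$. Here $m$ is the number of base arms, $B_1$ is the smoothness coefficient and $C_1^*$ is the 1-norm data coverage coefficient. After normalization this is the square of the previous bound, and it is optimal even among algorithms with unlimited running time.

The main tool is a new optimization oracle. When the weights of a sum of monotone submodular functions are known only up to a factor κ, it attains the optimal ratio min{1 − 1/e, 1/κ}, where the usual argument gives the product of the two. We also show that the greedy oracle does not give the fast rate, and that the fast rate can be NP-hard to attain without the matroid structure. Applications include coverage, LLM caching and influence maximization, and a distribution-free polylogarithmic (1 − 1/e)-regret bound for online weighted coverage.

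## 1. Introduction

In a combinatorial multi-armed bandit (CMAB), a learner chooses a set of items and earns a reward that depends on the unknown means of $m$ base arms (Chen et al., 2016b; Wang & Chen, 2017). In applications such as coverage and influence maximization, the best set is NP-hard to find even when the means are known. The learner is then compared with α times the optimum, where α is the ratio achievable in polynomial time. For monotone submodular rewards this ratio is 1 − 1/e. Appendix A reviews the related work.

Liu et al. (2025) introduced the offline version of this problem, in which the learner has only $n$ logged samples. Their CLCB algorithm passes lower confidence bounds (LCBs) to an arbitrary α-approximation oracle. Its α-approximate gap is $\tilde O(B_1\sqrt{\bar K^*C_1^*/n})$, where $\bar K^*$ is the expected number of arms triggered by the optimal action. They also prove a lower bound of order $1/\sqrt n$ for α = 1. That bound uses two actions with nearly equal rewards, and either action comfortably meets a benchmark with α < 1.

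The upper bound pays two losses in sequence. The oracle loses a factor α on the estimated instance, and the estimated instance is wrong by about $1/\sqrt n$. Each loss is unavoidable on its own, but it does not follow that one instance can force both. This raises two questions.

*(1) Must a polynomial-time learner pay the estimation error on top of the approximation factor? (2) What is the optimal rate of the (1 − 1/e)-approximate gap when the data cover only the optimal action?*

Our answers are as follows.

**Algorithm Design:** We construct an oracle whose output is a (1 − 1/e)-approximation simultaneously for every reweighting of the submodular summands by factors in $[1,e/(e-1)]$. Errors in the weights of up to about 58% therefore cost nothing. Our algorithm, R-CLCB, combines this oracle with LCBs based on the Hellinger distance.

**Theoretical Analysis:** R-CLCB has gap $O(B_1C_1^*\log(m/\delta)/n)$, and we prove a matching information-theoretic lower bound, including the logarithm. Two further lower bounds show where the improvement comes from. CLCB with the greedy oracle can have gap $\Omega(\sqrt{\bar K^*C_1^*/n})$. For a simple non-matroid constraint that has a (1 − 1/e)-oracle, no polynomial-time learner beats $1/\sqrt n$ unless NP = RP.

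**Practical Applications:** We obtain $1/n$ rates for weighted and probabilistic coverage, for LLM caches whose entries answer several queries, and for influence maximization with edge-level feedback. For online weighted coverage, the distribution-free (1 − 1/e)-regret falls from order $\sqrt T$ to $O(m\log^2(mT))$.

## 2. Problem Setting

We use the model of Liu et al. (2025), specialized to submodular rewards. From now on α = 1 − 1/e, and logarithms are natural.

### 2.1 Submodular Bandits with Probabilistically Triggered Arms

**Base arms and feedback.** The $m$ base arms have a random outcome vector $X\in[0,1]^m$ with unknown mean $\mu$. Its coordinates may be dependent. Playing an action $S$ triggers a random set $\tau$ of arms and reveals their outcomes. We write $p_i^S$ for the probability that $i\in\tau$, and make the standard assumption that $\mathbb E[X_i\mid i\in\tau]=\mu_i$ under every action.

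**Combinatorial actions.** The feasible actions $\mathcal S$ are the independent sets of a matroid of rank $k$ on a set $U$ of $d$ items. The constraint $|S|\le k$ is the main example. Running time counts independence queries, function evaluations and arithmetic operations on reals.

**Reward conditions.** A *utility* is a monotone submodular function $f:2^U\to[0,1]$ with $f(\emptyset)=0$. Let $\mathrm{Ber}(\mu)$ be the product distribution on $\{0,1\}^m$ with mean $\mu$, and let $r(S;\mu)$ be the expected reward of $S$.

**Condition 1 (Submodular Decomposition).** There are known functions $f_1,\dots,f_J$ on $2^U\times\{0,1\}^m$ such that each $f_j(\cdot,y)$ is a utility, each $f_j(S,\cdot)$ is nondecreasing, and
$$r(S;\mu)=\sum_{j=1}^J\mathbb E_{Y\sim\mathrm{Ber}(\mu)}\,f_j(S,Y).$$

For each $S$ and $j$, fix a decision tree that computes $f_j(S,\cdot)$ by reading coordinates one at a time, none of them twice. Let $b_i^S$ be the expected number of these $J$ trees that read coordinate $i$ when $Y\sim\mathrm{Ber}(\mu)$. The trees are used only in the analysis.

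**Condition 2 (Triggering Probability Modulated Locality).** There is a coefficient $B_1$ such that $b_i^S\le B_1p_i^S$ for all $i\in[m]$ and $S\in\mathcal S$.

**Remark 1 (Intuition for Conditions 1 and 2).** Condition 1 concerns only the formula for the mean reward. The logged outcomes need not be binary or independent. Condition 2 says that, on average, at most $B_1$ summands consult an arm each time it is triggered.

The two conditions imply the monotonicity and the 1-norm triggering probability modulated (TPM) smoothness assumed by Liu et al., with the same $B_1$. To see this, couple $Y\sim\mathrm{Ber}(\mu)$ and $Y'\sim\mathrm{Ber}(\mu')$ coordinatewise. A tree returns different values only if it reads a coordinate on which they differ, so
$$|r(S;\mu)-r(S;\mu')|\le B_1\sum_ip_i^S|\mu_i-\mu_i'|.$$
For coverage and influence maximization, Condition 2 holds with the usual values of $B_1$.

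### 2.2 Offline Data, Performance Metric and Data Coverage

**Offline dataset.** The dataset $\mathcal D$ consists of $n$ i.i.d. records $(S_t,\tau_t,(X_{t,i})_{i\in\tau_t})$. The logged actions come from an unknown distribution and need not be feasible. We write $p_i^{\mathcal D}$ for the probability that a record reveals arm $i$.

**Approximate suboptimality gap.** Let $S^*$ maximize $r(\cdot;\mu)$ over $\mathcal S$. The gap of a possibly randomized output $\hat S$ is
$$\mathrm{SubOpt}(\hat S)=\alpha\,r(S^*;\mu)-\mathbb E[r(\hat S;\mu)\mid\mathcal D].$$
Our guarantees thus hold with high probability over the data and in expectation over the algorithm's own coins.

**Data coverage.** The 1-norm TPM coverage coefficient and the action size of Liu et al. are
$$C_1^*=\sum_{i:\,p_i^{S^*}>0}\frac{p_i^{S^*}}{p_i^{\mathcal D}},\qquad \bar K^*=\sum_ip_i^{S^*}.$$

## 3. R-CLCB Algorithm and Theoretical Analysis

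For distributions on a finite set, let $H^2(Q,P)=\sum_y(\sqrt{Q(y)}-\sqrt{P(y)})^2$. For $a,b\in[0,1]$, we write $H^2(a,b)$ for this quantity between the Bernoulli distributions with means $a$ and $b$.

Algorithm 1 keeps the structure of CLCB. It uses Hellinger confidence sets, and it calls the reweighting-robust oracle RRO, which is specified in Appendix B.

> **Algorithm 1: R-CLCB**
>
> **Input:** dataset $\mathcal D$, failure probability $\delta$, numerical accuracy $\xi\in(0,1)$. Set $L=\log(3m/\delta)$.
>
> 1. For each arm $i$, compute its number of observations $N_i$ and their mean $\hat\mu_i$.
> 2. Set $\underline\mu_i=\min\{u\in[0,1]:N_iH^2(\hat\mu_i,u)\le L\}$, with $\underline\mu_i=0$ if $N_i=0$.
> 3. Let $P$ be the law of the utility $f_j(\cdot,Y)$, where $j$ is uniform on $[J]$ and $Y\sim\mathrm{Ber}(\underline\mu)$.
> 4. **Return** $\hat S=\mathrm{RRO}(P,\xi/J)$.

The oracle's guarantee is stated with the convex nondecreasing function
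$$\psi(h)=\max\{h,\;h/\alpha\}.$$

**Theorem 1 (Reweighting-robust oracle).** Let $P$ be a finitely supported distribution over utilities, accessed by sampling a utility and evaluating it. For $\xi\in(0,1)$, $\mathrm{RRO}(P,\xi)$ runs in time polynomial in $d$ and $1/\xi$ and returns a random $\hat S\in\mathcal S$. For a utility $f$, define $h_S(f)=\alpha f(S)-\mathbb E_{\hat S}f(\hat S)$. Then
$$\mathbb E_{f\sim P}\,\psi(h_S(f))\le\xi\qquad\text{for every }S\in\mathcal S.$$

An ordinary oracle guarantees only $\mathbb E_P\,h_S(f)\le\xi$. Theorem 1 says that this remains true when an adversary multiplies by $1/\alpha$ the weight of every summand on which the output falls short.

*Proof Idea.* The usual analysis builds a fractional solution over the time interval $[0,1]$ and gives weight $e^{s-1}$ to what is added at time $s$. The final point does not depend on the order of insertion, so each summand can be analyzed in its own order. Inserting one part of the solution last raises its weight, relative to the rest, by a factor of at least $1/\alpha$. We use this freedom to compute, for each summand, a linear upper bound on $\psi(h_S(f))$ that vanishes at the current point. Gradient ascent on these bounds finishes the proof. See Appendix B.

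**Corollary 1.** Given utilities $f_1,\dots,f_J$ and weights $w\in[0,1]^J$, one can sample in time polynomial in $d$, $J$ and $1/\xi$ an action $\hat S$ such that, for all $w'\ge w$ and all $S\in\mathcal S$,
$$\mathbb E\sum_jw_j'f_j(\hat S)\;\ge\;\sum_j\min\{\alpha w_j',\,w_j\}\,f_j(S)-\xi.\tag{1}$$
In particular, for every $\kappa\ge1$ and every $w'$ with $w\le w'\le\kappa w$, the same $\hat S$ has ratio $\min\{\alpha,1/\kappa\}$, up to the additive $\xi$.

Neither term of the minimum can be improved. Beating α is NP-hard (Feige, 1998). Beating $1/\kappa$ is impossible even with unlimited time: take many items of equal nominal weight, allow one to be chosen, and multiply the weight of the least likely choice by κ. So for $\kappa\ge e/(e-1)$, polynomial time achieves the same worst-case ratio as an exact solver.

**Theorem 2 (Fast rate).** Under Condition 1, R-CLCB runs in time polynomial in $n,m,d,J$ and $1/\xi$. With probability at least $1-\delta$, simultaneously for all $S\in\mathcal S$,
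$$\alpha\,r(S;\mu)-\mathbb E[r(\hat S;\mu)\mid\mathcal D]\;\le\;20\sum_{i=1}^m b_i^S\min\Big\{2,\frac{16L}{np_i^{\mathcal D}}\Big\}+\xi.\tag{2}$$
If Condition 2 also holds, then on the same event
$$\mathrm{SubOpt}(\hat S)\;\le\;\frac{320\,B_1C_1^*\log(3m/\delta)}{n}+\xi.\tag{3}$$

*Proof Idea.* There are three steps. (1) By pessimism, we may use the true means only on the coordinates read by the comparator's decision tree, and the LCBs elsewhere. (2) This hybrid distribution reweights the summands given to the oracle. Theorem 1 absorbs all likelihood ratios in $[4/5,5/4]$, and the remaining error is bounded by the *squared* Hellinger distance. (3) Along the tree, the squared distance is at most a constant times the sum of per-arm terms, each of order $L/N_i$. See Appendix C.

**Remark 2 (Discussion of Theorem 2).** The term $\xi$ costs only running time. In units of $B_1\bar K^*$, the bound of Liu et al. is $\tilde O(\sqrt{C_1^*/(\bar K^*n)})$, and (3) is its square. Reaching gap $\epsilon$ now takes $\tilde O(B_1C_1^*/\epsilon)$ samples instead of $\tilde O(B_1^2\bar K^*C_1^*/\epsilon^2)$. Applying $\min\{a,b\}\le\sqrt{ab}$ to (2) recovers both their 1-norm and their infinity-norm bound up to constants, so (2) is never weaker in order.

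**Lower bound results.** First, (3) cannot be improved by any amount of computation.

**Theorem 3.** Let $k,B_1,n\ge1$ and $C\ge256$ be integers, and let $m=kC$. There is a family of instances satisfying Conditions 1 and 2, with $C_1^*=m$, such that every algorithm, on some instance of the family, has with probability at least $1/7$
$$\mathrm{SubOpt}(\hat S)\ge B_1\min\Big\{\frac{3k}{32},\;\frac{C_1^*\log(m/k)}{256\,n}\Big\}.$$

The first term is of the order of the largest possible reward. For $k\le\sqrt m$ and constant δ, the second matches (3) up to a constant.

Second, sharper confidence bounds alone do not give the fast rate.

**Theorem 4.** Fix δ. For each $n$ there is a weighted coverage instance with $k=\lceil8\sqrt n\rceil+1$, $B_1=1$ and $C_1^*=\bar K^*=m=O(n^{3/2})$ with the following property. Run the greedy oracle on the LCBs of Liu et al., or on those of Algorithm 1. With probability tending to one as $n\to\infty$, its output satisfies
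$$\mathrm{SubOpt}(\hat S)\ge\frac{m}{11\sqrt n}=\frac1{11}\sqrt{\frac{\bar K^*C_1^*}{n}}.$$

On these instances R-CLCB has gap $O(m\log n/n)$.

Third, the existence of an α-oracle is not enough. Call an instance *two-sided* if $U=U_1\sqcup U_2$ and the feasible actions are the sets of size at most $k$ that lie within one side. This constraint is not a matroid, but running greedy on each side is an α-oracle for it.

**Theorem 5.** Consider two-sided instances satisfying Conditions 1 and 2 with $m=2$, $B_1=1$ and $C_1^*=2$. Unless NP = RP, for no fixed $n$ does a polynomial-time algorithm achieve $\mathbb E[\mathrm{SubOpt}(\hat S)]\le1/(32\sqrt n)$ on all of them.

The $1/\sqrt n$ rate is therefore the right one for efficient learners at the generality considered by Liu et al. Theorems 3–5 are proved in Appendix D.

## 4. Applications

Table 1 summarizes the comparison with the general CMAB bounds. Proofs are in Appendix E.

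**Table 1.** Bounds on the (1 − 1/e)-approximate gap or regret, omitting logarithms and $\xi$. In the offline rows, each arm that $S^*$ can trigger is logged with probability at least γ, and the earlier bound is Theorem 1 of Liu et al. (2025). In the online row it is that of Wang & Chen (2017), where $K$ is the largest number of arms an action can trigger. Δ is the maximum out-degree, $V$ is the number of nodes and $\sigma^*$ is the optimal spread.

| Application | $B_1$ | Earlier bound | This paper |
|---|---|---|---|
| Weighted coverage, offline | 1 | $\bar K^*/\sqrt{\gamma n}$ | $\bar K^*/(\gamma n)$ |
| Weighted coverage, online | 1 | $\sqrt{mKT}$ | $m$ |
| Probabilistic coverage | 1 | $k\Delta/\sqrt{\gamma n}$ | $k\Delta/(\gamma n)$ |
| Influence maximization | $V$ | $V\Delta\sigma^*/\sqrt{\gamma n}$ | $V\Delta\sigma^*/(\gamma n)$ |

### 4.1 Offline and Online Learning for Weighted Coverage

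Suppose $r(S;\mu)=\sum_i\mu_if_i(S)$ for known utilities $f_i$. Condition 1 holds with the summands $Y_if_i(S)$. In weighted coverage, $f_i(S)$ indicates whether $S$ covers element $i$, and the covered elements are triggered. For these rewards, only arms with few expected successes in the log contribute to the gap.

**Corollary 2.** Let $\mathcal R=\{i:f_i(S^*)>0,\ np_i^{\mathcal D}\mu_i<400L\}$. With probability at least $1-\delta$,
$$\mathrm{SubOpt}(\hat S)\le\frac{28L}{n}\sum_{i\in\mathcal R}\frac{f_i(S^*)}{p_i^{\mathcal D}}+\xi.$$

Once $\mathcal R$ is empty, the gap can be made arbitrarily small with no further data.

The oracle also works with optimism. In each of $T$ online rounds, run Algorithm 1 on the observations so far, using the largest point of each confidence set in place of the smallest. Take $L=\log(2mT^2)$ and $\xi=1/T$.

**Corollary 3.** Suppose $f_i(S)\le B_1p_i^S$ for all $i$ and $S$, with $B_1\ge1$. For every μ and every $T\ge2$, the actions $S_1,\dots,S_T$ satisfy
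$$\sum_{t=1}^T\big(\alpha\,r(S^*;\mu)-\mathbb E\,r(S_t;\mu)\big)=O\big(B_1m\log(mT)\log T\big).$$

This bound involves no reward gaps and no dependence on the rank $k$.

### 4.2 Offline Learning for an LLM Cache with Shared Answers

Query $q$ arrives with probability $p(q)$ and has a random cost in $[0,1]$ with mean $c(q)$. Liu et al. study caches in which an entry answers only its own query, and an exact oracle exists there. Suppose instead that each entry answers a known set of similar queries. The expected saving of a cache is the sum of $p(q)c(q)$ over the queries it answers, and maximizing it is NP-hard.

The log shows every arrival and the cost of every miss. Let $\nu(q)$ be the probability that the logged cache does not answer $q$, and let $\mathcal Q^*$ be the set of queries that the optimal cache answers.

**Corollary 4.** With probability at least $1-\delta$, the gap in expected savings is at most $\frac{640L}{n}\sum_{q\in\mathcal Q^*}\frac1{\nu(q)}+\xi$.

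### 4.3 Offline Learning for Probabilistic Coverage and Influence Maximization

In both problems the arms are edges, each live independently. In probabilistic coverage the graph is bipartite, and the reward counts the targets joined to $S$ by a live edge. In influence maximization it counts the nodes reachable from $S$ along live edges. The feedback reveals all out-edges of selected or activated nodes.

**Corollary 5.** Suppose that each candidate node belongs to the logged action with probability at least γ. With probability at least $1-\delta$, the gap is at most $320\,k\Delta L/(\gamma n)+\xi$ for probabilistic coverage, and at most $320\,V\Delta\sigma^*L/(\gamma n)+\xi$ for influence maximization.

**Remark 3 (Discussion).** For influence maximization, ratio $\alpha-\epsilon$ therefore needs $\tilde O(V\Delta/(\gamma\epsilon))$ cascades. Methods specific to this problem use $\tilde O(k/\epsilon^2)$ observations of each edge (see Sadeh et al., 2020, Section 2). That bound is better in the size of the graph, and ours is better in $\epsilon$ and $k$.

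## 5. Conclusion and Future Directions

For decomposable submodular rewards under a matroid constraint, the loss already conceded to computational hardness absorbs constant-factor errors in the weights of the summands. As a result, the optimal rate of the (1 − 1/e)-approximate gap is $1/n$, and it is attained in polynomial time.

Our oracle is randomized and its running time is a large polynomial, so a deterministic or practical version would be useful. We have not extended Corollary 3 to all rewards satisfying Conditions 1 and 2, and we do not treat node-level feedback. It is also open which other approximation thresholds behave like Theorem 2 and which like Theorem 5.

---

# Appendix

- Appendix A discusses related work.
- Appendix B constructs the oracle and proves Theorem 1 and Corollary 1.
- Appendix C proves the upper bound, Theorem 2.
- Appendix D proves the lower bounds, Theorems 3–5.
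- Appendix E proves Corollaries 2–5.
- Appendix F contains the auxiliary lemmas.

## A. Extended Related Works

### A.1 Combinatorial Bandits with Approximation Oracles

The offline model, the coverage coefficient and the use of base-arm LCBs are due to Liu et al. (2025). Triggered arms and TPM smoothness are due to Chen et al. (2016b) and Wang & Chen (2017). Variance-adaptive confidence bounds improve the dependence on the action size (Merlis & Mannor, 2019; Liu et al., 2022), and Hu & Ghuge (2026) improve the dependence on the dimension for stochastic submodular maximization. The distribution-free bounds in these works have the square-root rate. Rashidinejad et al. (2021) obtain faster offline rates when the log is nearly expert, which we do not assume.

Faster rates are also known when the oracle's ratio strictly exceeds the benchmark. For example, arXiv:2612.26992 proves bounded regret for targets below its approximation threshold, with a bound that diverges as the target approaches the threshold. Under a cardinality constraint, greedy itself exceeds α by $\Theta(1/k)$ (Nemhauser et al., 1978). That surplus absorbs relative errors of order $1/k$ only, which is why Theorem 4 takes $k$ of order $\sqrt n$. Theorem 1 tolerates a constant relative error at the threshold itself, for every rank. Tajdini et al. (2024) respond to the looseness of the (1 − 1/e) benchmark by replacing it with a greedy one, whereas we keep the benchmark and determine its rate.

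### A.2 Robust Submodular Maximization

For interval uncertainty in influence maximization, Chen et al. (2016a) guarantee the product of 1 − 1/e and an uncertainty ratio. Randomized max–min methods achieve a 1 − 1/e fraction of the best robust value (Chen et al., 2017; Kawase & Sumita, 2019). In the setting of Corollary 1, guarantees of this form give $\alpha/\kappa$ in the worst case. Work on erroneous or noisy value oracles (Horel & Singer, 2016; Bhawalkar et al., 2025) concerns errors in the function values, rather than in the weights of known summands.

### A.3 Techniques

The Poisson relaxation used below appears in Feldman et al. (2011) and Dughmi et al. (2011). The weight $e^{s-1}$ comes from the analysis of continuous greedy (Călinescu et al., 2011). Reducing approximate submodular maximization to online linear optimization through such weighted gradients follows the non-oblivious approach (Filmus & Ward, 2014; Harvey et al., 2020; Zhang et al., 2022; Pedramfar & Aggarwal, 2024). The new ingredient is the use of a separate insertion order for each summand, in Lemmas 1 and 2. Lemma 5 is a form of the Hellinger chain rule of Jayram (2009) and Foster et al. (2024), and we include a proof for completeness.

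## B. Algorithm and Proof for the Oracle

We use two known facts.

**Gradient ascent** (Zinkevich, 2003). Run $I$ steps of projected gradient ascent with step size $1/\sqrt I$ on any sequence of affine functions over a compact convex set. Suppose the squared diameter of the set and the squared gradient norms are at most $G$. Then the average payoff of every fixed point exceeds the average payoff of the iterates by at most $G/\sqrt I$.

**Rounding** (Călinescu et al., 2011; Chekuri et al., 2010). A point $x$ of the matroid polytope can be rounded in polynomial time, without access to any objective, to a random $\hat S\in\mathcal S$ with the following property. For every utility $f$, $\mathbb Ef(\hat S)$ is at least the expected value of $f$ on the set that contains each item $u$ independently with probability $x_u$.

Euclidean projection onto the matroid polytope also takes polynomial time (Groenevelt, 1991).

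Write $f(u\mid T)=f(T\cup\{u\})-f(T)$. For $y\in\mathbb R_+^U$, let $Z_y$ contain each $u$ independently with probability $1-e^{-y_u}$, and let $F(y)=F_f(y)=\mathbb Ef(Z_y)$. Then $F(0)=0$, and direct differentiation gives
$$\partial_uF(y)=\mathbb E\,f(u\mid Z_y).\tag{4}$$
Monotonicity and submodularity give, for all sets $S$ and $T$,
$$f(S)\le f(T)+\sum_{u\in S}f(u\mid T).\tag{5}$$

### B.1 Two Insertion Orders

Fix a utility $f$ and a point $x\in[0,1]^U$. A *split* is a point $(\lambda,z)$ of the box $\mathcal K=[0,1]\times\prod_u[0,x_u]$. Three sets $T^+,T^-,T^0$ define an affine function on $\mathcal K$:
$$\begin{aligned}\Pi(\lambda,z)={}&\lambda\Big(f(T^+)-\frac{f(T^0)}{\alpha}\Big)+(1-\lambda)\big(\alpha f(T^-)-f(T^0)\big)\\&+\sum_uz_u\,f(u\mid T^+)+\alpha\sum_u(x_u-z_u)\,f(u\mid T^-).\end{aligned}$$

**Lemma 1.** Given a split $(\lambda,z)$, one can sample in time $O(d)$ sets $T^+,T^-,T^0$ such that $T^0$ is distributed as $Z_x$ and $\mathbb E\,\Pi(\lambda,z)=0$.

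*Proof.* Define
$$W^+(y)=\lambda F(y)+\langle\nabla F(y),z\rangle,\qquad W^-(y)=(1-\lambda)F(y)+\langle\nabla F(y),x-z\rangle.$$

First insert all of $x$ at a uniform rate. Integrating the derivative of $e^{s-1}F(sx)$ gives
$$F(x)=\int_0^1e^{s-1}W^+(sx)\,ds+\int_0^1e^{s-1}W^-(sx)\,ds.\tag{6}$$

Next insert $x-z$ first and $z$ last. Consider the functions $e^{(1-\lambda)s-1}F(s(x-z))$ and $e^{\lambda(s-1)}F(x-z+sz)$ on $[0,1]$. The first runs from $0$ to $e^{-\lambda}F(x-z)$, and the second runs from that value to $F(x)$. Integrating their derivatives gives
$$F(x)=\int_0^1e^{\lambda(s-1)}W^+(x-z+sz)\,ds+\int_0^1e^{(1-\lambda)s-1}W^-(s(x-z))\,ds.\tag{7}$$

In (6), both $W^+$ and $W^-$ receive total weight α. In (7), their total weights are
$$c^+=\int_0^1e^{-\lambda s}ds,\qquad c^-=\int_0^1e^{s-1}e^{-\lambda s}ds.$$
These satisfy $\lambda c^++(1-\lambda)c^-=(1-e^{-\lambda})+(e^{-\lambda}-e^{-1})=\alpha$. Since $e^{s-1}$ is increasing and $e^{-\lambda s}$ is nonincreasing, Chebyshev's integral inequality gives
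$$c^-\le\alpha c^+.$$
Hence the number
$$\beta=\frac{\alpha-\alpha^2}{\alpha-\alpha^2+\alpha c^+-c^-}$$
lies in $(0,1]$.

Add β times (7) to $1-\beta$ times (6). The total weights become $M^\pm=\beta c^\pm+(1-\beta)\alpha$, and the choice of β gives $M^-=\alpha M^+$. We still have $\lambda M^++(1-\lambda)M^-=\alpha$, so $1/M^+=\lambda/\alpha+1-\lambda$.

Let $y^\pm$ be a random argument of $W^\pm$, drawn from its normalized weight in the combined identity. Explicitly, with probability $\beta c^+/M^+$, draw $s$ with density proportional to $e^{\lambda(s-1)}$ and set $y^+=x-z+sz$. Otherwise draw $s$ with density proportional to $e^{s-1}$ and set $y^+=sx$. The point $y^-$ is drawn in the same way from the second integrals of (7) and (6). Dividing the combined identity by $M^+$ gives
$$\mathbb E\,W^+(y^+)+\alpha\,\mathbb E\,W^-(y^-)=\Big(\frac\lambda\alpha+1-\lambda\Big)F(x).$$

Take $T^\pm=Z_{y^\pm}$ and $T^0=Z_x$. By (4), $\mathbb E\,\Pi(\lambda,z)$ is the left side of this equation minus the right side. ∎

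### B.2 The Oracle

> **Algorithm 2: RRO$(P,\xi)$**
>
> Set $I=\lceil4(d+2)^2/\xi^2\rceil$ and $x_1=0$.
>
> 1. For $t=1,\dots,I$: draw $f_t\sim P$, compute $g_t=\mathrm{DIRECTION}(f_t,x_t)$, and let $x_{t+1}$ be the projection of $x_t+g_t/\sqrt I$ onto the matroid polytope.
> 2. Choose $t$ uniformly from $[I]$, round $x_t$, and **return** the result.
>
> **DIRECTION$(f,x)$**
>
> 1. Start from the split $(0,0)$ and repeat $I$ times: sample $(T^+,T^-,T^0)$ for the current split by Lemma 1, then take a projected gradient ascent step of size $1/\sqrt I$ on the resulting Π over $\mathcal K$.
> 2. Let $v_u^\pm$ be the average of $f(u\mid T^\pm)$ over the $I$ samples.
> 3. **Return** the vector $g$ with $g_u=\max\{v_u^+,\alpha v_u^-\}$.

**Lemma 2.** The output $g$ of DIRECTION$(f,x)$ lies in $[0,1]^U$, and for every $S\subseteq U$,
$$\psi\big(\alpha f(S)-F(x)\big)\le\mathbb E\langle g,\mathbf 1_S-x\rangle+\xi/2.$$

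*Proof.* Marginal values lie in $[0,1]$, so $g\in[0,1]^U$. Let $a^+,a^-,a^0$ be the averages of $f(T^+),f(T^-),f(T^0)$ over the samples, and let $\bar\Pi$ be the average of the sampled affine functions. Put
$$\Gamma=\max\{a^+-a^0/\alpha,\ \alpha a^--a^0\}.$$
Maximizing over each coordinate of the box separately gives $\max_{\mathcal K}\bar\Pi=\Gamma+\langle g,x\rangle$.

The squared diameter of $\mathcal K$ is at most $d+1$. Each derivative of Π in a coordinate $z_u$ has absolute value at most 1. The derivative in λ has absolute value at most $\alpha+1/\alpha-1<\sqrt2$. So the gradient ascent bound applies with $G=d+2$. By Lemma 1, the payoff of each iterate has conditional mean zero. Therefore
$$\mathbb E[\Gamma+\langle g,x\rangle]\le(d+2)/\sqrt I\le\xi/2.\tag{8}$$

Averaging (5) over the samples gives $f(S)\le a^\pm+\langle v^\pm,\mathbf 1_S\rangle$. Consequently
$$f(S)-a^0/\alpha\le\Gamma+\langle g,\mathbf 1_S\rangle\quad\text{and}\quad\alpha f(S)-a^0\le\Gamma+\langle g,\mathbf 1_S\rangle.$$
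Together these say that $\psi(\alpha f(S)-a^0)\le\Gamma+\langle g,\mathbf 1_S\rangle$. Since $\mathbb Ea^0=F(x)$, Jensen's inequality and (8) complete the proof. ∎

**Proof of Theorem 1.** Fix $S\in\mathcal S$ and a utility $f$. Since $x_u\ge1-e^{-x_u}$ and $f$ is monotone, rounding gives
$$\mathbb Ef(\hat S)\ge\mathbb E\,\frac1I\sum_tF_f(x_t).$$
Because ψ is nondecreasing and convex,
$$\psi(h_S(f))\le\mathbb E\,\frac1I\sum_t\psi\big(\alpha f(S)-F_f(x_t)\big).$$
Now average over $f\sim P$. The sample $f_t$ has law $P$ and is independent of $x_t$, so
$$\begin{aligned}\mathbb E_{f\sim P}\,\psi(h_S(f))&\le\mathbb E\,\frac1I\sum_t\psi\big(\alpha f_t(S)-F_{f_t}(x_t)\big)\\&\overset{(a)}\le\mathbb E\,\frac1I\sum_t\langle g_t,\mathbf 1_S-x_t\rangle+\frac\xi2\;\overset{(b)}\le\;\xi,\end{aligned}$$
where (a) is Lemma 2 and (b) is the gradient ascent bound with $G=d$. The algorithm makes $O(dI^2)$ evaluations, $I$ projections onto the matroid polytope and one rounding call. ∎

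**Proof of Corollary 1.** Let $P$ choose $j$ uniformly and return $f_j$ with probability $w_j$, and the zero function otherwise. Theorem 1 with accuracy $\xi/J$ gives
$$\sum_jw_j\,\psi(h_S(f_j))\le\xi.\tag{9}$$
Put $w_j''=\min\{w_j',w_j/\alpha\}$, which lies in $[w_j,w_j/\alpha]$. Then $w_j''h\le w_j\psi(h)$ for every real $h$. Hence
$$\mathbb E\sum_jw_j'f_j(\hat S)\ge\mathbb E\sum_jw_j''f_j(\hat S)\ge\alpha\sum_jw_j''f_j(S)-\xi,$$
which is (1). ∎

## C. Proof for the Upper Bound Result

**Proof of Theorem 2.** Condition on a dataset for which the conclusion of Lemma 3 holds, and fix $S\in\mathcal S$. Let $P_0=\mathrm{Ber}(\underline\mu)$. For $j\in[J]$ and $y\in\{0,1\}^m$, let
$$h_j(y)=\alpha f_j(S,y)-\mathbb E_{\hat S}f_j(\hat S,y)\in[-1,1].$$
Theorem 1 with accuracy $\xi/J$ gives
$$\sum_j\mathbb E_{P_0}\psi(h_j)\le\xi.\tag{10}$$

*Step 1: the hybrid distributions.* Since $\underline\mu\le\mu$, we can couple $\underline Y\sim P_0$ and $Y\sim\mathrm{Ber}(\mu)$, independently across coordinates, so that $\underline Y\le Y$. Run the tree for $f_j(S,\cdot)$ on $Y$. Let $Y'$ agree with $Y$ on the coordinates that are read and with $\underline Y$ on the others, and let $Q_j$ be its law.

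The vector $Y'$ reaches the same leaf as $Y$, so $f_j(S,Y')=f_j(S,Y)$. Also $Y'\le Y$, so $f_j(T,Y')\le f_j(T,Y)$ for every $T$. Thus $h_j(Y)\le h_j(Y')$, and
$$\alpha\,r(S;\mu)-\mathbb E_{\hat S}\,r(\hat S;\mu)\le\sum_j\mathbb E_{Q_j}h_j.\tag{11}$$

*Step 2: their distance from $P_0$.* Under both $Q_j$ and $P_0$, conditionally on the leaf, the unread coordinates are independent with means $\underline\mu_i$. So $H^2(Q_j,P_0)$ equals the squared Hellinger distance between the laws of the leaf under $\mathrm{Ber}(\mu)$ and $\mathrm{Ber}(\underline\mu)$. Summing Lemma 5 over $j$ gives
$$\sum_jH^2(Q_j,P_0)\le4\sum_ib_i^SH^2(\mu_i,\underline\mu_i).\tag{12}$$

*Step 3: change of measure.* We have
$$\sum_j\mathbb E_{Q_j}h_j\overset{(a)}\le\frac45\sum_j\mathbb E_{P_0}\psi(h_j)+5\sum_jH^2(Q_j,P_0)\overset{(b)}\le\xi+20\sum_ib_i^SH^2(\mu_i,\underline\mu_i),$$
where (a) is Lemma 4(ii) summed over $y$ and $j$, and (b) uses (10) and (12).

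Combining this with (11) and Lemma 3 proves (2). Taking $S=S^*$ and applying Condition 2 proves (3). ∎

## D. Proofs for the Lower Bound Results

We write $\mathrm{kl}(a,b)$ for the relative entropy between Bernoulli distributions, and use the bound $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$.

### D.1 Proof of Theorem 3

Identify items with arms and divide them into $k$ groups of size $C$. An action contains at most one item of each group, triggers exactly its items, and has reward $B_1\sum_{i\in S}\mu_i$. Conditions 1 and 2 hold with $B_1$ copies of each summand $Y_i\mathbf 1\{i\in S\}$. The logger picks one item from each group, uniformly and independently, so $C_1^*=kC=m$.

Let $\theta=\min\{1/4,\ C\log C/(96n)\}$. In each group independently, a uniformly random *good* item has mean $4\theta$, and the other items have mean θ. All outcomes are independent Bernoulli variables.

Fix a group. Data from the other groups are independent of its good item. Comparing with the law in which every mean in the group is θ, the mutual information between the good item and the data is at most
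$$\frac nC\,\mathrm{kl}(4\theta,\theta)\le\frac{12\,\theta n}{C}\le\frac{\log C}8.$$
By Fano's inequality, the output contains the good item with probability at most $1/8+\log2/\log C\le1/4$. The expected reward from the group is therefore at most $\frac74B_1\theta$.

Put $u=B_1k\theta$. Over the random instance and the data, the gap has mean at least $(4\alpha-\frac74)u\ge\frac34u$, and it never exceeds $4\alpha u$. So it is at least $\frac38u$ with probability at least $3/(32\alpha)>1/7$. The same holds for some fixed instance, and $\frac38u$ is the stated bound. ∎

### D.2 Proof of Theorem 4

We perturb the classical tight example for greedy (Nemhauser et al., 1978).

*The instance.* Let $\epsilon=1/\sqrt n$, so that $k-1\ge8/\epsilon$. Set $s_{k+1}=(1-\epsilon)k^2$, and for $l=k,\dots,1$ define
$$a_l=\lfloor s_{l+1}/(k-1)\rfloor+1,\qquad s_l=s_{l+1}+a_l.$$
Then $a_1\ge\dots\ge a_k$ and $ka_l>s_l$.

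Form a grid with $k$ rows and $k$ columns. Each cell in row $l$ contains $a_l$ *sure* elements, whose outcome is always 1. Each column also contains $2k^2$ *noisy* elements that lie in no row and have independent Bernoulli$(1/2)$ outcomes. The items are the rows and the columns, and an action is any set of at most $k$ items.

The set $S^*$ of all columns covers every element, and the logger always plays it. Hence $N_i=n$ for all $i$, and $C_1^*=\bar K^*=m$.

*The rows are a poor solution.* Let $A=\sum_la_l$. The recursion gives $s_l+k-1\le\frac k{k-1}(s_{l+1}+k-1)$. Since $(\frac k{k-1})^{k-1}\le e$,
$$s_1\le\frac{ek}{k-1}(s_{k+1}+k-1)\le e\,s_{k+1}+\frac{2ek^2}{k-1}.$$
Therefore
$$A=s_1-s_{k+1}\le\big((e-1)(1-\epsilon)+e\epsilon/4\big)k^2\le(e-1-\epsilon)k^2.$$
It follows that $2k^3\le m=k(A+2k^2)\le(e+1)k^3$. The set of all rows has gap
$$\alpha k(A+k^2)-kA=\frac ke\big((e-1)k^2-A\big)\ge\frac{\epsilon k^3}{e}\ge\frac{\epsilon m}{11}.$$

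*Greedy selects the rows.* By Hoeffding's inequality and a union bound, two events hold with probability tending to one. Every noisy arm has $\hat\mu_i\in[1/3,2/3]$, and in every column the noisy arms have average empirical mean at most $1/2+\epsilon$.

All sure arms have the same LCB, which we call $\ell$. We claim that for either LCB rule there is a width $w$, with $w\to0$ and $w\sqrt n\to\infty$, such that for large $n$
$$\ell\ge1-w\qquad\text{and}\qquad\underline\mu_i\le\hat\mu_i-w\ \text{ for every noisy arm }i.$$
For the rule of Liu et al., this holds by definition with $w=\sqrt{\log(4mn/\delta)/(2n)}$. For Algorithm 1, take $w=\sqrt{L/(2n)}$. The first inequality then follows from $\ell=(1-L/(2n))^2$, and the second from $H^2(a,b)\le2(a-b)^2$ for $a,b\in[1/4,3/4]$.

For large $n$ we have $w\ge3\epsilon$. The average LCB of the noisy arms in a column is then at most
$$\tfrac12+\epsilon-w\le\tfrac12(1-\epsilon)(1-w)\le\tfrac12(1-\epsilon)\ell,$$
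so their total is at most $\ell s_{k+1}$.

Suppose greedy has chosen rows $1,\dots,l-1$. Each column has marginal value at most $\ell s_l$. Row $l$ is a largest remaining row and has marginal value $\ell ka_l>\ell s_l$. Rows of equal size are interchangeable, so by induction greedy selects all the rows. ∎

### D.3 Proof of Theorem 5

We use the following result of Feige (1998). For every fixed $\zeta>0$, it is NP-hard to distinguish set systems in which some $k$ sets cover the universe from those in which every $k$ sets cover at most an $\alpha+\zeta$ fraction of it.

Given a set system, let $U_1$ and $U_2$ be two copies of its sets. Let $f_a(S)$ be the fraction of the universe covered by $S\cap U_a$, and let $r(S;\mu)=\mu_1f_1(S)+\mu_2f_2(S)$. Arm $a$ is Bernoulli and is triggered when $S\cap U_a\ne\emptyset$. The logger plays a singleton from a uniformly random side. Then $B_1=1$ and $C_1^*=2$.

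Let $\epsilon=1/(8\sqrt n)$ and $\zeta=\epsilon/32$. Let μ be $(\frac12+\epsilon,\frac12-\epsilon)$ or its reverse, with equal probability. The relative entropy between the two laws of the data is at most $4n\epsilon^2/(\frac14-\epsilon^2)\le4/15$. By Pinsker's inequality, their total variation distance is less than $1/2$. Every algorithm therefore chooses the worse side with probability at least $1/4$, where we count the empty set as side 1. So the arm of the chosen side has expected mean at most $\frac12+\frac\epsilon2$.

Suppose that a full cover exists, and let π be the probability that the output covers more than an $\alpha+\zeta$ fraction. The expected gap is at least
$$\alpha\big(\tfrac12+\epsilon\big)-(\alpha+\zeta)\big(\tfrac12+\tfrac\epsilon2\big)-\pi\;\ge\;\frac{\alpha\epsilon}2-\zeta-\pi.$$
If the expected gap is at most $1/(32\sqrt n)=\epsilon/4$, then $\pi\ge\epsilon/32$.

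The data can be simulated without knowing a cover. Running the algorithm $O(1/\epsilon)$ times would therefore find, with probability at least $1/2$, at most $k$ sets that cover more than an $\alpha+\zeta$ fraction. No such sets exist in Feige's other case, so this would give NP = RP. ∎

## E. Proofs for the Applications

**Proof of Corollary 2.** With the summands $Y_if_i(S)$, Algorithm 1 is the procedure of Corollary 1 with $w=\underline\mu$. On the event of Lemma 3, inequality (1) with $w'=\mu$ gives
$$\mathrm{SubOpt}(\hat S)\le\sum_i(\alpha\mu_i-\underline\mu_i)_+\,f_i(S^*)+\xi.$$
By Lemma 4(i) with $a=\alpha$,
$$(\alpha\mu_i-\underline\mu_i)_+\le(e-1)H^2(\mu_i,\underline\mu_i)\le28L/(np_i^{\mathcal D}).$$
If $np_i^{\mathcal D}\mu_i\ge400L$, then $H^2(\mu_i,\underline\mu_i)\le\mu_i/25$. In that case $\underline\mu_i\ge\frac{16}{25}\mu_i\ge\alpha\mu_i$, and the term vanishes. ∎

**Proof of Corollary 3.** Let $\mathcal E_t$ be the event that every confidence set in round $t$ contains the true mean. Each observation of arm $i$ has conditional mean $\mu_i$ given the past, so its conditional moment generating function is at most that of a Bernoulli$(\mu_i)$ variable. The tail bound in the proof of Lemma 3 therefore holds for each fixed number of observations. A union bound over arms and counts gives $\Pr(\neg\mathcal E_t)\le2mTe^{-L}=1/T$. Rewards are at most $m$, so the rounds in which $\mathcal E_t$ fails contribute at most $m$ in expectation.

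Condition on a history in $\mathcal E_t$. Let $\bar\mu\ge\mu$ be the upper confidence bounds, and put $w_i''=\max\{\mu_i,\alpha\bar\mu_i\}\in[\alpha\bar\mu_i,\bar\mu_i]$. Then $w_i''h\le\alpha\bar\mu_i\psi(h)$ for all $h$. So (9) with $w=\bar\mu$ gives
$$\alpha\,r(S^*;\mu)\le\alpha\sum_iw_i''f_i(S^*)\le\mathbb E\,r(S_t;\mu)+\mathbb E\sum_i(\alpha\bar\mu_i-\mu_i)_+f_i(S_t)+\xi.$$

Let $N_{t,i}$ be the current count of arm $i$. The triangle inequality gives $H^2(\bar\mu_i,\mu_i)\le4L/N_{t,i}$, so by Lemma 4(i),
$$(\alpha\bar\mu_i-\mu_i)_+\le\min\{1,7L/N_{t,i}\}.$$
We have $f_i(S_t)\le B_1p_i^{S_t}$, and $p_i^{S_t}$ is the conditional probability that the count increases in round $t$. Summing over rounds, the regret is at most
$$m+1+B_1m\Big(1+\sum_{N=1}^{T}\frac{7L}{N}\Big)=O\big(B_1m\log(mT)\log T\big).\qquad∎$$

**Proof of Corollary 4.** Each query has an arrival arm with mean $p(q)$ and a cost arm with mean $c(q)$. They are logged with probabilities $1$ and $p(q)\nu(q)$. Condition 1 holds with the summands $Y_q^{\rm arr}Y_q^{\rm cost}\mathbf 1\{S\text{ answers }q\}$.

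For the optimal cache, the tree of a query outside $\mathcal Q^*$ reads nothing. For $q\in\mathcal Q^*$, it reads the arrival coordinate, and then reads the cost coordinate if the first is 1. The corresponding values of $b_i^{S^*}$ are $1$ and $p(q)$. So (2) is at most $\frac{320L}n\sum_{q\in\mathcal Q^*}(1+1/\nu(q))+\xi$, and $\nu(q)\le1$ gives the claim. ∎

**Proof of Corollary 5.** Use one summand for each target or node, indicating whether it is reached from $S$. For fixed live edges this is a coverage function of $S$, and it is nondecreasing in the live edges. So Condition 1 holds.

In probabilistic coverage, the tree of a target reads the edges from $S$ to that target. This gives $B_1=1$, and $\bar K^*\le k\Delta$. In influence maximization, each of the $V$ trees explores the cascade from $S$ and reads exactly the triggered edges. This gives $B_1=V$, and $\bar K^*\le\Delta\sigma^*$.

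In both cases every edge is logged with probability at least γ, so $C_1^*\le\bar K^*/\gamma$. Now apply (3). ∎

## F. Auxiliary Lemmas

**Lemma 3 (Confidence bounds).** With probability at least $1-\delta$, every arm satisfies
$$\underline\mu_i\le\mu_i\qquad\text{and}\qquad H^2(\mu_i,\underline\mu_i)\le\min\{2,\,16L/(np_i^{\mathcal D})\}.$$

*Proof.* Given the set of records that reveal arm $i$, its observations are i.i.d. in $[0,1]$ with mean $\mu_i$. Theorem 1 of Hoeffding (1963) gives $\Pr(N_i\,\mathrm{kl}(\hat\mu_i,\mu_i)>L)\le2e^{-L}$. Outside this event $\mu_i$ lies in the confidence set, because $H^2\le\mathrm{kl}$. Then $\underline\mu_i\le\mu_i$, and the triangle inequality for $H$ gives $H^2(\mu_i,\underline\mu_i)\le4L/N_i$.

If $np_i^{\mathcal D}\ge8L$, the Chernoff bound gives $N_i\ge np_i^{\mathcal D}/2$ except with probability $e^{-L}$. If $np_i^{\mathcal D}<8L$, the bound $H^2\le2$ suffices. The total failure probability is at most $3me^{-L}=\delta$. ∎

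**Lemma 4 (Change of weight).** Let $p,q\ge0$.

(i) For $a\in(0,1)$, $\ ap-q\le\frac a{1-a}(\sqrt p-\sqrt q)^2$.

(ii) For $h\in[-1,1]$, $\ qh\le\frac45\,p\,\psi(h)+5(\sqrt p-\sqrt q)^2$.

*Proof.* In (i), the right side minus the left side equals $(a\sqrt p-\sqrt q)^2/(1-a)$.

For (ii), let $q'$ be the point of $[\frac45p,\frac54p]$ nearest to $q$. Since $\alpha\le\frac{16}{25}$, we have $\frac45p\le q'\le\frac45p/\alpha$, and hence $q'h\le\frac45p\,\psi(h)$. Applying (i) with $a=\frac45$ in both orders gives
$$\tfrac45p-q\le4(\sqrt p-\sqrt q)^2,\qquad q-\tfrac54p\le5(\sqrt p-\sqrt q)^2.$$
So $|q-q'|\le5(\sqrt p-\sqrt q)^2$, and (ii) follows because $|h|\le1$. ∎

**Lemma 5 (Hellinger distance along a decision tree).** Let $\Lambda$ and $\Lambda'$ be the laws of the leaf reached by a decision tree under $\mathrm{Ber}(\mu)$ and $\mathrm{Ber}(\mu')$. Let $\rho_i$ be the probability that the tree reads coordinate $i$ under $\mathrm{Ber}(\mu)$. Then
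$$H^2(\Lambda,\Lambda')\le4\sum_i\rho_iH^2(\mu_i,\mu_i').$$

*Proof.* Write $H_i^2=H^2(\mu_i,\mu_i')$. Run the tree under $\mathrm{Ber}(\mu)$ and maintain a product $v$, initially 1. When the tree reads coordinate $i$, multiply $v$ by $1+D$, the square root of the ratio between the probabilities of the observed bit under $\mu_i'$ and under $\mu_i$. Conditionally on the past,
$$\mathbb ED=-H_i^2/2,\qquad\mathbb ED^2\le H_i^2.$$
The final product $v_{\rm end}$ has mean $\sum_{\text{leaves}}\sqrt{\Lambda\Lambda'}=1-H^2(\Lambda,\Lambda')/2$.

Let $\Phi(v)=\frac12(2-v)_+^2-\frac12$. This function is nonincreasing, has a 1-Lipschitz derivative, and satisfies $\Phi(1)=0$ and $\Phi(v)\ge1-v$. For $0\le v\le2$,
$$\mathbb E\,\Phi(v(1+D))-\Phi(v)\le\frac{(2-v)v}2H_i^2+\frac{v^2}2H_i^2=vH_i^2\le2H_i^2.$$
For $v>2$ the same bound holds, because $\Phi(v)=\Phi(2)$ and $\Phi(v(1+D))\le\Phi(2(1+D))$.

Summing over the steps of the tree gives
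$$\tfrac12H^2(\Lambda,\Lambda')=\mathbb E[1-v_{\rm end}]\le\mathbb E\,\Phi(v_{\rm end})\le2\sum_i\rho_iH_i^2.\qquad∎$$
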